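\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{A Short Energy Proof of Input-to-State Stability for Bilateral
Teleoperation with Dynamic Interconnection and Damping Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bilateral teleoperator should keep its two robots close whatever bounded
forces the user and the environment apply. Yang, Constantinescu and Shi
proposed a dynamic interconnection and damping injection controller for this
purpose, and gave gain conditions for its input-to-state stability under
bounded time-varying delays. Their analysis assigns sliding surfaces to the
robots and to two virtual proxies, and then studies a coupled block matrix.
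This paper gives a shorter, self-contained proof. After rescaling, the proxies
are ordinary mass-spring-damper systems. One energy balance then dissipates
every variable except the distance between the proxies, and a stable
first-order equation recovers that distance. For gravity-compensated
manipulators with bounded delays, the proof yields exponential input-to-state
stability under four gain inequalities per site. These are weaker than the
original conditions, once the sign of one exponent in the latter is corrected.
An explicit periodic solution shows that the original statement is false with
the printed sign.
\end{abstract}

\section{Introduction}

Bilateral teleoperation closes a feedback loop through a human user, two
robots, a delayed communication channel and a remote environment. Reliable
models of the user and of the environment are rarely available. The
traditional remedy is to assume that both are passive~\cite{Hokayem}.
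Input-to-state stability~\cite{Sontag,Pepe} asks only that their forces be
bounded, and it bounds the velocities and the position error in terms of those
forces.

Energy arguments explain why damping compensates for delays. They establish
the stability of Proportional plus damping (P+d) control for
constant~\cite{Nuno2008} and time-varying~\cite{Nuno2009,Hua} delays, and they
extend to dynamic controllers designed by energy shaping~\cite{Nuno2018}. The
mechanical energy, however, dissipates only through the velocities. By itself
it gives no rate of decay for the position error.

Strictification supplies the missing decay by adding an auxiliary function to
a weak Lyapunov function~\cite{Malisoff}. In particular, Praly~\cite{Praly}
obtains the auxiliary function from an observer whose measurement is the
dissipation. For Euler-Lagrange networks under P+d control, strict Lyapunov
functions are known without delays~\cite{Nuno2012}, and strict
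Lyapunov-Krasovskii functionals with delays~\cite{Nuno2020}.

Yang, Constantinescu and Shi~\cite{YCS} tie each robot to a virtual proxy
through velocity-dependent gains, and let the proxies exchange delayed
positions. Their main result~\cite[Theorem~2]{YCS} gives gain conditions under
which the closed loop is input-to-state stable (ISS).\footnote{All equation
numbers and comments refer to the arXiv text~\cite{YCS}. The proofs in the
journal version~\cite{YCSjournal} were not examined.} One exponent in those
conditions is printed with the wrong sign, and Section~\ref{sec:discussion}
shows that the literal statement is false. This paper gives a short proof of
the theorem with the sign that its original derivation produces. The robots,
the controller, the state and the class of bounded delays are unchanged. The
gain conditions are weaker, and the two sites need not use equal local gains.

The argument of~\cite{YCS} is the closest earlier work. Its estimate for a
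single robot, based on the sliding variable of Slotine and Li~\cite{Slotine},
is kept and derived again in full. The treatment of the delays is that of P+d
control~\cite{Nuno2009,Hua}, and the last step is a strictification in the
spirit of~\cite{Praly}. The contribution is the observation that the proxies
need no sliding surfaces. Dividing each proxy equation by a constant matrix
makes the spring forces cancel in the energy balance, and one completed square
shows that the conditions of~\cite{YCS} leave enough damping. The transformed
proxy dynamics, their cross-term estimates, the block matrix and its Schur
complement then all disappear.

\section{Preliminaries}

\subsection{System Dynamics}

Throughout, $i\in\{m,s\}$ denotes the master or the slave, $j$ denotes the
other robot, and sums run over both. The gravity-compensated robots obey
\begin{equation}\label{robot}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i+u_i,
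\qquad q_i\in\mathbb R^n .
\end{equation}
Here $\tau_i$ is the control torque, $u_m=\tau_h$ is the user torque,
$u_s=\tau_e$ is the environment torque, and $u=(u_m,u_s)$. The standing
properties and assumptions are those of~\cite{YCS}.
\begin{enumerate}[label=P.\arabic*]
\item $M_i$ is symmetric and
$\lambda_{i1}I\preceq M_i\preceq\lambda_{i2}I$, with constants
$\lambda_{i1},\lambda_{i2}>0$.
\item $\dot M_i-2C_i$ is skew-symmetric.
\item $\|C_i(q_i,\dot q_i)\|\le c_i\|\dot q_i\|$ for a constant $c_i>0$.
\end{enumerate}
\begin{enumerate}[label=A.\arabic*]
\item The delay from site $i$ to site $j$ satisfies $0\le d_i(t)\le\bar d_i$.
\item The input satisfies $\|u(t)\|\le\bar\tau$ for some constant $\bar\tau$.
\end{enumerate}
As usual, state-dependent coefficients are locally Lipschitz, delays and
inputs are measurable, and differential relations hold almost everywhere.
Velocities are the derivatives of positions on the initial interval as well.

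\subsection{Input-to-State Stability}

Let $r=\max(\bar d_m,\bar d_s)$, with $r=0$ when there is no delay. For a
state $x$, write $|x_t|_r=\sup_{t-r\le\xi\le t}\|x(\xi)\|$.
\begin{enumerate}[label=D.\arabic*]
\item A system is \emph{exponentially ISS} if there are
$\alpha,\beta,\kappa>0$ such that every solution satisfies
\[
\|x(t)\|\le\beta\,\mathrm e^{-\kappa t/2}|x_0|_r+\alpha\sup_{[0,t]}\|u\|,
\qquad t\ge0 .
\]
\end{enumerate}
This implies ISS in the sense of~\cite{Sontag,Pepe,YCS}. To verify D.1, it
suffices to find constants $a_1,a_2,\kappa,\omega>0$ and, along each solution,
a locally absolutely continuous $V$ with
\begin{equation}\label{criterion}
a_1\|x(t)\|^2\le V(t)\le a_2|x_t|_r^2,\qquad
\dot V\le-\kappa V+\frac{\|u\|^2}{4\omega}.
\end{equation}
Indeed, integrating the derivative of $\mathrm e^{\kappa t}V$ gives
\begin{equation}\label{integrated}
V(t)\le \mathrm e^{-\kappa t}V(0)+\frac1{4\kappa\omega}\sup_{[0,t]}\|u\|^2,
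\end{equation}
and D.1 follows on taking square roots. The states used below contain all the
velocities, so this bound also excludes escape in finite time.

\section{Main Result}

This section first derives an estimate for one robot, which settles the
delay-free case. It then combines that estimate with the energy of the proxies
to treat time-varying delays.

\subsection{ISS Teleoperation Without Time Delays}

Let robot $i$ follow a continuously differentiable reference $\hat q_i$. For a
constant $\sigma>0$, put
\[
e_i=q_i-\hat q_i,\qquad v_i=\dot{\hat q}_i,\qquad s_i=\dot q_i+\sigma e_i .
\]
The controller of~\cite{YCS} is
\begin{equation}\label{control}
\tau_i=-K_i(\dot q_i)s_i-P_ie_i-D_i\dot q_i,
\end{equation}
with diagonal positive definite gains. By~\eqref{robot},
\[
M_i\dot s_i+C_is_i=\tau_i+u_i+\sigma M_i(\dot q_i-v_i)+\sigma C_ie_i .
\]
Hence, by P.2, the function $T_i=\frac12s_i\T M_is_i$ satisfies
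\begin{align*}
\dot T_i+\dot q_i\T P_ie_i={}&-s_i\T K_is_i-\sigma e_i\T P_ie_i
-\dot q_i\T D_i\dot q_i\\
&+s_i\T u_i-\sigma e_i\T D_i\dot q_i+\sigma s_i\T M_i(\dot q_i-v_i)
+\sigma s_i\T C_ie_i .
\end{align*}
Fix $\omega_i,\mu_i>0$ and let $\omega=\min(\omega_m,\omega_s)$. Young's
inequality, P.1 and P.3 bound the terms in the second line:
\begin{align*}
s_i\T u_i&\le\omega_i\|s_i\|^2+\tfrac1{4\omega_i}\|u_i\|^2,\\
-e_i\T D_i\dot q_i&\le\tfrac{\mu_i}4e_i\T D_ie_i
 +\tfrac1{\mu_i}\dot q_i\T D_i\dot q_i,\\
s_i\T M_i(\dot q_i-v_i)&\le\lambda_{i2}\big(\|s_i\|^2
 +\tfrac12\|\dot q_i\|^2+\tfrac12\|v_i\|^2\big),\\
s_i\T C_ie_i&\le c_i\big(\|\dot q_i\|^2\|s_i\|^2+\tfrac14\|e_i\|^2\big).
\end{align*}
Therefore, for every reference,
\begin{equation}\label{one}
\dot T_i+\dot q_i\T P_ie_i\le-s_i\T\bar K_is_i-e_i\T\bar P_ie_i
-\dot q_i\T\bar D_i\dot q_i+\frac{\sigma\lambda_{i2}}2\|v_i\|^2
+\frac{\|u_i\|^2}{4\omega},
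\end{equation}
where
\begin{equation}\label{bars}
\begin{aligned}
\bar K_i&=K_i(\dot q_i)
 -\big(\omega_i+\sigma\lambda_{i2}+\sigma c_i\|\dot q_i\|^2\big)I,\\
\bar P_i&=\sigma P_i-\tfrac\sigma4(c_iI+\mu_iD_i),\\
\bar D_i&=\big(1-\tfrac\sigma{\mu_i}\big)D_i-\tfrac{\sigma\lambda_{i2}}2I .
\end{aligned}
\end{equation}
Conditions on $\bar K_i$ are always meant to hold for all $\dot q_i$.

Without delays, each robot is the reference of the other. This gives
\cite[Theorem~1]{YCS}, by the original argument.

\begin{theorem}\label{thm1}
Let $\hat q_i=q_j$ and $P_m=P_s=P$. Suppose that, for some $\kappa>0$ and for
$i=m,s$,
\[
\bar K_i\succeq\tfrac\kappa2\lambda_{i2}I,\qquad
\bar P_m+\bar P_s\succeq\tfrac\kappa2P,\qquad
\bar D_i\succeq\tfrac{\sigma\lambda_{j2}}2I .
\]
Then \eqref{robot}, \eqref{control} is exponentially ISS with input $u$ and
state $x=(\dot q_m,\dot q_s,q_m-q_s)$.
\end{theorem}

\begin{proof}
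Take $V=T_m+T_s+\frac12e_m\T Pe_m$, which by P.1 lies between positive
multiples of $\|x\|^2$. Since $e_s=-e_m$ and $v_i=\dot q_j$, the left sides
of~\eqref{one} add up to $\dot V$. The right sides add up to at most
$-\kappa V+\|u\|^2/(4\omega)$. Thus \eqref{criterion} holds.
\end{proof}

\subsection{ISS Teleoperation With Time-Varying Delays}

With delays, the reference $\hat q_i$ is the position of the
proxy~\cite[(28)]{YCS}. After collecting terms, its equation reads
\begin{equation}\label{proxy}
\hat M_i\ddot{\hat q}_i=-(\hat K_i+\hat D_i)\dot{\hat q}_i
-(I+\hat\sigma\hat K_i)\Big[P_i(\hat q_i-q_i)
+\hat P\big(\hat q_i-\hat q_j(t-d_j)\big)\Big].
\end{equation}
Here $\hat\sigma>0$, and $\hat M_i,\hat K_i,\hat D_i,\hat P$ are constant
diagonal positive definite matrices. So are
\[
A_i=I+\hat\sigma\hat K_i,\qquad N_i=A_i^{-1}\hat M_i,\qquad
B_i=A_i^{-1}(\hat K_i+\hat D_i).
\]
Multiplying~\eqref{proxy} by $A_i^{-1}$ gives
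\begin{equation}\label{mass}
N_i\dot v_i=-B_iv_i+P_ie_i-\hat P(\hat q_i-\hat q_j)-\hat Pw_j,\qquad
w_j=\int_{t-d_j}^tv_j(\xi)\,d\xi .
\end{equation}

\begin{remark}
Equation~\eqref{mass} describes a mass $N_i$ with a damper $B_i$. A spring
$P_i$ ties it to its robot, and a spring $\hat P$ ties it to the other proxy.
The delay enters only through the force $\hat Pw_j$. This suggests using the
mechanical energy of the proxies.
\end{remark}

Let $z=\hat q_m-\hat q_s$ and
\[
E=\sum_i\Big(T_i+\tfrac12e_i\T P_ie_i+\tfrac12v_i\T N_iv_i\Big)
+\tfrac12z\T\hat Pz .
\]
Since $\dot e_i=\dot q_i-v_i$ and $\dot z=v_m-v_s$, the spring forces
in~\eqref{mass} cancel from $\dot E$:
\begin{equation}\label{balance}
\dot E=\sum_i\Big(\dot T_i+\dot q_i\T P_ie_i-v_i\T B_iv_i
-v_i\T\hat Pw_j\Big).
\end{equation}
To treat the last term, fix symmetric matrices $Q_i\succ0$ and define
\[
R_i=\frac{\bar d_j}4\hat PQ_j^{-1}\hat P,\qquad
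J_i=\int_{t-\bar d_i}^tv_i\T Q_iv_i\,d\xi,\qquad
W_i=\int_{t-\bar d_i}^t(\xi-t+\bar d_i)\,v_i\T Q_iv_i\,d\xi .
\]
Then $0\le W_i\le\bar d_iJ_i$, and
\begin{equation}\label{delay}
\dot W_i=\bar d_i\,v_i\T Q_iv_i-J_i,\qquad
-v_i\T\hat Pw_j\le v_i\T R_iv_i+J_j .
\end{equation}
The inequality follows from A.1 on integrating, over $\xi\in[t-d_j,t]$,
Young's inequality
\[
-v_i(t)\T\hat Pv_j(\xi)\le\tfrac14v_i(t)\T\hat PQ_j^{-1}\hat Pv_i(t)
+v_j(\xi)\T Q_jv_j(\xi).
\]

The damper $B_i$ has to absorb the quadratic terms in $v_i$ from~\eqref{one}
and~\eqref{delay}. The gain conditions of this paper are therefore, for some
$k>0$ and for $i=m,s$,
\begin{equation}\label{gains}
\bar K_i\succeq kI,\qquad\bar P_i\succ0,\qquad\bar D_i\succeq0,\qquad
\bar B_i:=B_i-R_i-\bar d_iQ_i-\tfrac{\sigma\lambda_{i2}}2I\succ0 .
\end{equation}

In the same notation, \cite[(47), (48), (50)]{YCS} require $P_m=P_s$,
$\hat D_m=\hat D_s$, and positive constants $\psi,\gamma,\zeta_i$ and
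$\nu_m=\nu_s$ such that
\begin{subequations}\label{old}
\begin{gather}
\bar K_i\succeq\tfrac\psi2\lambda_{i2}I,\qquad\bar P_i\succ0,\qquad
\bar D_i\succeq\tfrac{\hat\sigma}{2\zeta_i}I,\label{olda}\\
\hat K_i\succeq\mathrm e^{\gamma\bar d_j}A_iR_iA_i
+\hat\sigma\zeta_i(\hat P^2+P_i^2)+\tfrac\psi2I,\label{oldb}\\
\nu_i\hat D_i\prec4I,\qquad
\big(1-\tfrac{\hat\sigma}{\nu_i}\big)\hat D_i\succeq\bar d_iQ_i
+\big(\tfrac{\sigma\lambda_{i2}}2+\tfrac{3\hat\sigma}{2\zeta_i}\big)I .
\label{oldc}
\end{gather}
\end{subequations}
The factor $\mathrm e^{\gamma\bar d_j}$ in~\eqref{oldb} is the corrected one;
see Section~\ref{sec:discussion}.

\begin{proposition}\label{prop}
Conditions~\eqref{old} imply conditions~\eqref{gains}.
\end{proposition}

\begin{proof}
In view of~\eqref{olda}, only $\bar B_i\succ0$ needs proof. Diagonal matrices
commute and $\hat\sigma\hat K_i=A_i-I$, so expanding the square verifies that
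\[
B_i=A_i^{-1}\hat K_iA_i^{-1}
+\Big(\hat D_i-\tfrac{\hat\sigma}4\hat D_i^2\Big)
+\hat\sigma\Big(A_i^{-1}\hat K_i-\tfrac12\hat D_i\Big)^2 .
\]
The first term exceeds $R_i$ by~\eqref{oldb}. By~\eqref{oldc}, the second
exceeds $(1-\hat\sigma/\nu_i)\hat D_i$, and hence
$\bar d_iQ_i+\frac{\sigma\lambda_{i2}}2I$. The third is positive semidefinite.
\end{proof}

\begin{theorem}\label{thm2}
Assume P.1--P.3 and A.1--A.2. If \eqref{gains} holds, and in particular if
\eqref{old} holds, then the closed loop \eqref{robot}, \eqref{control},
\eqref{proxy} is exponentially ISS with input $u$ and state
$x=(\dot q_m,\dot q_s,v_m,v_s,e_m,e_s,z)$.
\end{theorem}

\begin{proof}
Choose $a\in(0,k]$ with $\bar P_i\succeq aI$ and
$\bar B_i\succeq a(I+\bar d_iQ_i)$ for $i=m,s$. Set
\[
V_1=E+(1+a)\sum_iW_i,\qquad
\Phi=\sum_i\big(\|s_i\|^2+\|e_i\|^2+\|v_i\|^2+J_i\big).
\]
Combining \eqref{one}, \eqref{balance} and \eqref{delay} gives
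\begin{equation}\label{weak}
\dot V_1\le-a\Phi+\frac{\|u\|^2}{4\omega}.
\end{equation}

Only $z$ is missing from $\Phi$. To recover it, put $y=z+N_mv_m$.
By~\eqref{mass},
\[
\dot y=-\hat Py+g,\qquad
g=(I+\hat PN_m-B_m)v_m-v_s+P_me_m-\hat Pw_s .
\]
Let $\hat p$ be the least eigenvalue of $\hat P$. The Cauchy-Schwarz
inequality gives $\|w_s\|^2\le\bar d_s\|Q_s^{-1}\|J_s$, so
$\|g\|^2\le\hat p\,b\,\Phi$ for a constant $b>0$. Hence
\begin{equation}\label{filter}
\frac d{dt}\|y\|^2\le-2\hat p\|y\|^2+2\|y\|\|g\|\le-\hat p\|y\|^2+b\Phi .
\end{equation}

Now take $V=V_1+\frac a{2b}\|y\|^2$. Since $z=y-N_mv_m$,
$W_i\le\bar d_iJ_i$ and $M_i\preceq\lambda_{i2}I$, there is a constant $L>0$
with $V\le L(\Phi+\|y\|^2)$. By \eqref{weak} and~\eqref{filter},
\[
\dot V\le-\frac a2\Phi-\frac{a\hat p}{2b}\|y\|^2+\frac{\|u\|^2}{4\omega}
\le-\kappa V+\frac{\|u\|^2}{4\omega},\qquad
\kappa=\frac a{2L}\min\Big(1,\frac{\hat p}b\Big).
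\]
Finally, P.1 and $\dot q_i=s_i-\sigma e_i$ give $V\ge E\ge a_1\|x\|^2$ for a
constant $a_1>0$, and each term of $V$ is at most a constant times
$|x_t|_r^2$. Thus \eqref{criterion} holds.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm2}, take $V$ and $\kappa$ from its
proof. Let $p_i$ be the least eigenvalue of $P_i$, and let
$\chi=1/p_m+1/p_s+1/\hat p$. Then $q_m-q_s$ remains for all $t\ge0$ in
\[
\mathcal S_I=\Big\{\eta:\ \|\eta\|^2\le
2\chi\Big(V(0)+\frac{\bar\tau^2}{4\kappa\omega}\Big)\Big\},
\]
and converges exponentially to
\[
\mathcal S_A=\Big\{\eta:\ \|\eta\|^2\le
\frac{\chi\bar\tau^2}{2\kappa\omega}\Big\}.
\]
\end{corollary}

\begin{proof}
Since $q_m-q_s=e_m+z-e_s$, the Cauchy-Schwarz inequality gives
\[
\|q_m-q_s\|^2\le\chi\big(p_m\|e_m\|^2+p_s\|e_s\|^2+\hat p\|z\|^2\big)
\le2\chi V .
\]
Both claims now follow from~\eqref{integrated} and A.2.
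\end{proof}

\subsection{Discussion}\label{sec:discussion}

The proof of the theorem is complete at this point. The following comments
compare its hypotheses and conclusions with those of~\cite{YCS}.

\emph{The sign of the exponent.} Equations (42) and (44) of~\cite{YCS} print
$\mathrm e^{-\gamma\bar d_j}$ where \eqref{oldb} has
$\mathrm e^{\gamma\bar d_j}$. The factor arises there from inverting the
weight $\mathrm e^{-\gamma\bar d_j}Q_j$, so the derivation produces the
positive sign. With the printed sign, the theorem fails. To see this, take
$n=1$, $M_i=\lambda_{i1}=\lambda_{i2}=1$, $C_i=0$,
$d_i\equiv\bar d_i=3\pi/4$, and
\begin{gather*}
K_i=2\max(1,\dot q_i^2),\qquad P_i=D_i=\mu_i=2,\qquad
\sigma=\nu_i=\psi=1,\qquad c_i=\omega_i=Q_i=\tfrac14,\\
\hat M_i=8,\qquad\hat K_i=10,\qquad\hat D_i=3,\qquad\hat P=14,\qquad
\hat\sigma=\zeta_i=\tfrac1{10},\qquad\gamma=4 .
\end{gather*}
Then $\bar K_i\ge\frac12$, $\bar P_i=\frac{15}{16}$ and $\bar D_i=\frac12$, so
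\eqref{olda} holds. Condition~\eqref{oldc} reads $3<4$ and
$2.7\ge2+3\pi/16$, which are true. With the printed sign, \eqref{oldb} reads
$10\ge588\pi\,\mathrm e^{-3\pi}+2.5$, and the right side is less than $3$.
However, for $u=0$ and $|\dot q_i|\le1$ the closed loop is
\begin{gather*}
\ddot q_i+4\dot q_i+4(q_i-\hat q_i)=0,\\
4\ddot{\hat q}_i+\tfrac{13}2\dot{\hat q}_i+2(\hat q_i-q_i)
+14\big(\hat q_i-\hat q_j(t-\tfrac{3\pi}4)\big)=0 .
\end{gather*}
It has the solution $q_m=q_s=\frac12\sin2t$, $\hat q_m=\hat q_s=\cos2t$, for
which $\hat q_j(t-\frac{3\pi}4)=-\sin2t$. This unforced motion does not decay,
so the system is not ISS.

\emph{The gains.} Conditions~\eqref{gains} do not involve $\gamma$, $\zeta_i$
or $\nu_i$, and they do not require $P_m=P_s$ or $\hat D_m=\hat D_s$. They
also leave the diagonal proxy inertias $\hat M_i\succ0$ free. The statement
in~\cite{YCS} allows the same freedom, but the step from (31) to (36) there
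drops a factor $\hat M_i$. The proof above covers all such inertias, because
$N_i$ does not appear in~\eqref{balance}.

\emph{Tracking precision.} Corollary~\ref{cor} is the counterpart of
\cite[Corollary~2]{YCS}. Its $V$ and $\kappa$ differ from those of~\cite{YCS},
and no numerical comparison of the rates is claimed. The design consequence is
retained. Adding $hI$ to both $K_i$ and $h$ to both $\omega_i$ leaves
$\bar K_i$, the functional $V$ and $\kappa$ unchanged, while $\omega$ grows
by~$h$. With unlimited actuation, $\mathcal S_A$ can therefore be made
arbitrarily small at a fixed rate of convergence.

\section{Conclusions}

For gravity-compensated manipulators with bounded time-varying delays, the
dynamic interconnection and damping injection controller of~\cite{YCS} is
exponentially ISS under the gain conditions~\eqref{gains}. Beyond the estimate
for a single robot, the proof needs only an energy balance for the rescaled
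proxies and a first-order equation for their separation. A completed square
shows that the result contains the main theorem of~\cite{YCS}, with its
misprinted exponent corrected. The conditions are sufficient only, and the
best rate of convergence for given gains and delay bounds is not determined
here.

\begin{thebibliography}{99}

\bibitem{Hokayem} P.~F. Hokayem and M.~W. Spong, ``Bilateral teleoperation: An
historical survey,'' \emph{Automatica}, vol.~42, no.~12, 2006.

\bibitem{Sontag} E.~D. Sontag, ``Input to state stability: Basic concepts and
results,'' in \emph{Nonlinear and Optimal Control Theory}. Springer, 2008.

\bibitem{Pepe} P.~Pepe and Z.-P. Jiang, ``A Lyapunov-Krasovskii methodology
for ISS and iISS of time-delay systems,'' \emph{Syst. Control Lett.},
vol.~55, no.~12, 2006.

\bibitem{Nuno2008} E.~Nu\~no, R.~Ortega, N.~Barabanov, and L.~Basa\~nez, ``A
globally stable PD controller for bilateral teleoperators,'' \emph{IEEE Trans.
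Robot.}, vol.~24, no.~3, 2008.

\bibitem{Nuno2009} E.~Nu\~no, L.~Basa\~nez, R.~Ortega, and M.~W. Spong,
``Position tracking for non-linear teleoperators with variable time delay,''
\emph{Int. J. Robot. Res.}, vol.~28, no.~7, 2009.

\bibitem{Hua} C.-C. Hua and X.~P. Liu, ``Delay-dependent stability criteria of
teleoperation systems with asymmetric time-varying delays,'' \emph{IEEE Trans.
Robot.}, vol.~26, no.~5, 2010.

\bibitem{Nuno2018} E.~Nu\~no and R.~Ortega, ``Achieving consensus of
Euler-Lagrange agents with interconnecting delays and without velocity
measurements via passivity-based control,'' \emph{IEEE Trans. Control Syst.
Technol.}, vol.~26, no.~1, 2018.

\bibitem{Malisoff} M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict
Lyapunov Functions}. London: Springer, 2009.

\bibitem{Praly} L.~Praly, ``Observers to the aid of `strictification' of
Lyapunov functions,'' \emph{Syst. Control Lett.}, vol.~134, 2019.

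\bibitem{Nuno2012} E.~Nu\~no, I.~Sarras, E.~Panteley, and L.~Basa\~nez,
``Consensus in networks of nonidentical Euler-Lagrange systems with variable
time-delays,'' in \emph{Proc. 51st IEEE Conf. Decision and Control}, 2012,
pp.~4721--4726.

\bibitem{Nuno2020} E.~Nu\~no, I.~Sarras, A.~Lor\'ia, M.~Maghenem,
E.~Cruz-Zavala, and E.~Panteley, ``Strict Lyapunov-Krasovskii functionals for
undirected networks of Euler-Lagrange systems with time-varying delays,''
\emph{Syst. Control Lett.}, vol.~135, 2020.

\bibitem{YCS} Y.~Yang, D.~Constantinescu, and Y.~Shi, ``Dynamic
interconnection and damping injection for input-to-state stable bilateral
teleoperation,'' arXiv:1902.05500, 2019.

\bibitem{YCSjournal} Y.~Yang, D.~Constantinescu, and Y.~Shi, ``Input-to-state
stable bilateral teleoperation by dynamic interconnection and damping
injection: Theory and experiments,'' \emph{IEEE Trans. Ind. Electron.},
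doi:10.1109/TIE.2019.2907448.

\bibitem{Slotine} J.-J.~E. Slotine and W.~Li, ``On the adaptive control of
robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~3, 1987.

\end{thebibliography}
\end{document}
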